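# A Short Proof of the Double Mixture Risk Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vert's double mixture estimator averages over a countable family of finite context models and over the parameters of each model. Its Kullback–Leibler risk satisfies a sharp oracle inequality for any exchangeable sample. We derive this inequality, with the same estimator and the same constants, from Jensen's inequality and Stirling's formula. The general theory of Gibbs estimators is not needed.

The proof also allows a larger inverse temperature, equivalent to $\log\log N/\log N$ instead of $\sqrt{2\log\log N}/(8\log N)$. An example shows that this range is asymptotically optimal, constant included.

*Key words and phrases.* Double mixture, Gibbs estimator, Kullback risk, leave-one-out, oracle inequality.

## 1. Introduction

Suppose that a label has to be predicted from an observation, and that many parametric models are available, none of which is known to be correct. One would like to do almost as well as the best parameter of the best model. With $N$ data points, the loss should be of the order of the dimension of that model divided by $N$.

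In data compression the corresponding problem is solved by mixing twice, over the parameters of each model and then over the models (Ryabko [9]; Willems, Shtarkov and Tjalkens [11]). This controls the sum of the risks over all sample sizes up to $N$, but not the risk at size $N$. Catoni [2] showed that the latter can be controlled if the likelihood is raised to a small power $\beta$. Building on his theorem, Vert [10] constructed a double mixture estimator and proved an oracle inequality for it. The only earlier proof of this inequality known to us is the original one.

Recently Høgsgaard, Rebeschini and Wegel [6] gave a short analysis of exponential weights on a fixed finite dictionary, for bounded, Lipschitz and strongly convex losses. They reduce the risk bound to a deterministic leave-one-out inequality, and view the removal of one observation as a tilting of the weights. Leave-one-out bounds have a longer history, see Forster and Warmuth [5] and, for the logarithmic loss, Fogel and Feder [4]. The result of [6] does not cover the double mixture, where the dictionary is continuous and the loss is unbounded.

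Here we follow the same leave-one-out scheme after integrating out the continuous parameters. The new ingredient is one numerical inequality, Lemma 1. It charges each model with a loss that appears as a term of Stirling's formula for the weight of that model. The oracle inequality then follows from Jensen's inequality.

Section 2 fixes the notations and Section 3 states the results. Section 4 compares the argument with earlier ones. The theorem is proved in Section 5. Section 6, which that proof does not use, shows that the range of temperatures is optimal.

## 2. Notations and framework

Let $\mathcal X$ be a measurable space and $\mathcal Y$ a finite set of size $\alpha\ge2$ (for $\alpha=1$ all risks vanish). Put
$$\kappa=\frac{\alpha-1}{2}.$$
The pairs $Z_i=(X_i,Y_i)$, $1\le i\le N$, have an exchangeable joint law $P_N$. We use the conventions $1/0=+\infty$ and $0\cdot\infty=0$.

### 2.1. Finite context models

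A model $m$ is a measurable map $s_m$ from $\mathcal X$ to a finite set $\mathcal S_m$ of $D_m$ contexts. Let $\Sigma$ be the simplex of probability vectors on $\mathcal Y$. A parameter $\theta=(\theta_s)_{s\in\mathcal S_m}\in\Theta_m=\Sigma^{D_m}$ defines the conditional law
$$p_{m,\theta}(y|x)=\theta^y_{s_m(x)}.$$
We are given a countable family $\mathcal M$ of models, with prior probabilities $\pi(m)$.

The simplex carries the Dirichlet law $\mu$ with parameters $(\frac12,\dots,\frac12)$. For $v\in[0,\infty)^{\mathcal Y}$ write $|v|=\sum_y v^y$. Dirichlet's integral reads
$$I(v):=\frac{\Gamma(\frac12)^\alpha}{\Gamma(\frac\alpha2)}\int_\Sigma\prod_y(\theta^y)^{v^y}\mu(d\theta)=\frac{\prod_y\Gamma(v^y+\frac12)}{\Gamma(|v|+\frac\alpha2)}.\tag{2.1}$$

### 2.2. Problem

The risk of an estimator $f$ of the conditional law of $Y_N$ is its mean conditional Kullback–Leibler divergence
$$R(f)=\mathbf E\log\frac{P_N(Y_N\mid X_N;Z_1^{N-1})}{f(Y_N\mid X_N;Z_1^{N-1})}.$$
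It is to be compared with $R(p_{m,\theta})$ for all $m$ and $\theta$. The numerator contributes a finite constant, which cancels in this comparison.

## 3. The double mixture estimator

Fix an inverse temperature $\beta>0$. For a model $m$, a context $s\in\mathcal S_m$ and a label $y$, let
$$\begin{aligned}
a_s^y&=\#\{j\le N-1:\ s_m(X_j)=s,\ Y_j=y\},\\
\eta_s^y&=\beta\,\#\{j\le N:\ s_m(X_j)=s,\ Y_j=y\},\qquad n_s=|\eta_s|.
\end{aligned}$$
The last two quantities are written $\eta_s^y(\beta,\beta)$ and $n_s(\beta,\beta)$ in [10]. Note that $n_s$ does not depend on the labels. The posterior of [10] is
$$\rho(m)\propto\pi(m)\prod_{s\in\mathcal S_m}\Big(\frac{n_s}{2\pi e}\Big)^{\kappa}I(\beta a_s),\qquad
\rho(d\theta|m)\propto\prod_{s\in\mathcal S_m}\Big[\prod_y(\theta_s^y)^{\beta a_s^y}\Big]\mu(d\theta_s).\tag{3.2}$$
The double mixture estimator is the mean of $p_{m,\theta}$ under $\rho$. By (2.1) it is a mixture of tempered Krichevsky–Trofimov estimators [7]:
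$$G_\beta^N(y\mid X_N;Z_1^{N-1})=\sum_m\rho(m)\,\frac{\beta a^y_{s_m(X_N)}+\frac12}{\beta|a_{s_m(X_N)}|+\frac\alpha2}.\tag{3.3}$$

A model with an empty context ($n_s=0$) has weight zero. The other models have $D_m\le N$, so the factor multiplying $\pi(m)$ in (3.2) takes finitely many values and the weights are summable. If all weights vanish, the estimator may be defined arbitrarily.

**Theorem 1.** *Let $\beta>0$ satisfy*
$$\beta\big(1+(N+\alpha)^\beta\big)\le\tfrac12.\tag{3.4}$$
*Then, for every exchangeable $P_N$ and every prior on $\mathcal M$,*
$$R(G_\beta^N)\le\inf_{m\in\mathcal M,\ \theta\in\Theta_m}\Big\{R(p_{m,\theta})+\frac1{\beta N}\Big(D_m\frac{\alpha-1}2+\log\frac1{\pi(m)}+C_N(m)\Big)\Big\},\tag{3.5}$$
*where*
$$C_N(m)=\mathbf E\sum_{s\in\mathcal S_m}\Big(\frac{\alpha^2}{4n_s}+\frac{\alpha}{4\min_y\eta_s^y+2}\Big).$$
*Condition (3.4) holds in particular if, with $\bar\chi=24+8\log(N+\frac\alpha2+1)$,*
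$$\beta<\frac1{\bar\chi-1}\left(\sqrt{1+(\bar\chi-1)\Big(2-\frac{\log\bar\chi}{\bar\chi}\Big)\frac{\log\bar\chi}{\bar\chi}}-1\right).\tag{3.6}$$

The statement that (3.6) implies (3.5) is Theorem 1 of [10].

**Remark 1.** For fixed $\alpha$ and $0<\varepsilon<1$, condition (3.4) holds at $\beta=(1-\varepsilon)\log\log N/\log N$ once $N$ is large, because its left side tends to $0$. For $N=10^6$ and $\alpha=2$ it allows $\beta=0.1$, whereas (3.6) requires $\beta<0.017$.

**Remark 2.** Remark 3 of [10] suggests that $\beta=1/2$ should often be admissible. The next result shows that it is not always so, and that the factor $1-\varepsilon$ above cannot become $1+\varepsilon$.

**Proposition 1.** *Let $\alpha=2$ and $\varepsilon>0$. For every large even $N$ and every $\beta$ with*
$$(1+\varepsilon)\frac{\log\log N}{\log N}\le\beta\le1,$$
*inequality (3.5) fails for some exchangeable $P_N$ and some finite family of models with uniform prior.*

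## 4. Comparison with earlier arguments

The proof in [10] quotes Catoni's theorem [2], whose hypothesis bounds the ratio of the third centered moment of the log-likelihood to its variance along a path of posteriors. This hypothesis is checked by differentiating the mixture three times and estimating polygamma functions in a sum over pairs of models. The resulting bound is then evaluated with two digamma inequalities, Laplace's method and an estimate of Xie and Barron [12].

We keep Catoni's idea of comparing the estimator with the posterior built on all $N$ observations. Lemma 1 replaces both his theorem and the verification of its hypothesis. It concerns one model at a time and is then averaged over the models. A pointwise inequality is averaged in a similar way in [6, Lemma 2], for the squared loss.

The rest is Lemma 2, whose two bounds come from a single identity. Its upper bound is a version of the estimate of [12] used in [10, Lemma 6], and we prove it afresh. We write Stirling's formula in Burnside's form [1] and control the remainder by the classical telescoping argument (Robbins [8]; Feller [3, Chapter II]).

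## 5. Proof of Theorem 1

### 5.1. Leaving one label out

Fix $m_0\in\mathcal M$ and $\theta\in\Theta_{m_0}$ for which the expression in braces in (3.5) is finite. Then $\pi(m_0)>0$, and almost surely $m_0$ has no empty context. Let $g_i$ be the probability that the estimator gives to $Y_i$ when $Z_i$ and $Z_N$ are interchanged. By exchangeability,
$$R(G_\beta^N)-R(p_{m_0,\theta})=\frac1N\,\mathbf E\sum_{i=1}^N\log\frac{p_{m_0,\theta}(Y_i|X_i)}{g_i}.\tag{5.7}$$
We shall bound this sum for a fixed sample in which $m_0$ has no empty context.

Discard the models with zero prior or with an empty context, since they have weight zero for every ordering of the sample. For the other models define
$$\Phi(v)=-\log\Big[\Big(\frac{|v|}{2\pi e}\Big)^\kappa I(v)\Big],\qquad H(m)=\sum_{s\in\mathcal S_m}\Phi(\eta_s),\qquad w(m)=\frac{\pi(m)e^{-H(m)}}{W},$$
where $W$ makes $w$ a probability. Every function of $m$ averaged under $w$ below takes finitely many values, so no question of convergence arises.

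Given $i$ and $m$, let $s=s_m(X_i)$ and
$$A=\eta_s^{Y_i}-\beta+\tfrac12,\qquad B=n_s-\beta+\tfrac\alpha2,$$
so that $\frac12\le A<B\le\beta N+\frac\alpha2$. Define $q=q_i(m)$ and $\tau=\tau_i(m)$ by
$$q=\frac AB,\qquad\tau=\frac{\Gamma(A)\,\Gamma(B+\beta)}{\Gamma(A+\beta)\,\Gamma(B)}.\tag{5.8}$$

When $Z_i$ comes last, model $m$ gives probability $q_i(m)$ to $Y_i$. Its weight in (3.2) is obtained from $\pi(m)e^{-H(m)}$ by lowering $\eta_s^{Y_i}$ by $\beta$ in the single factor $I(\eta_s)$. By (2.1) this multiplies the weight by $\tau_i(m)$. Hence (3.3) says that
$$\sum_m w(m)\,\tau_i(m)\,\big(g_i-q_i(m)\big)=0.\tag{5.9}$$

### 5.2. An inequality for one model

**Lemma 1.** *Assume (3.4) and put $c=\frac12-\beta$. Let $\frac12\le A<B\le\frac{N+\alpha}2$, define $q$ and $\tau$ by (5.8), and let $\lambda=\frac{A-c}{B-c}$. Then for every $g\in(0,1]$,*
$$\tau g^{\beta-1}(g-q)\le\log\frac g\lambda .$$

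*Proof.* Let $K=(N+\alpha)^\beta$, so that (3.4) reads $\beta K\le c$. In particular $\beta\le\beta K\le\frac12$. The left side of the claim equals $\sigma\phi$, where
$$\sigma=\tau q^\beta,\qquad\phi=e^{\beta u}(1-e^{-u}),\qquad u=\log\frac gq.$$

We first bound $\phi$. Since $g/q\le N+\alpha$, we have $\phi\le e^{\beta u}\le K$. We also have $\phi\le u$:

- If $u\le0$, then $\phi\le e^{u/2}(1-e^{-u})=2\sinh(u/2)\le u$.
- If $u\ge0$, then $e^{\beta u}\le1+\beta Ku\le1+u/2$. So $\phi\le(1+u/2)(1-e^{-u})\le u$, the last inequality being a rewriting of $\tanh(u/2)\le u/2$.

We next bound $\sigma$. Let $U$ and $V$ have the Beta laws with parameters $(A,B-A)$ and $(A+\beta,B-A)$. Their means are $q$ and $\bar q=\frac{A+\beta}{B+\beta}\ge q$. By Jensen's inequality,
$$\frac1\tau=\mathbf E\,U^\beta\le q^\beta,\qquad\tau q=\mathbf E\,V^{1-\beta}\le\bar q^{\,1-\beta}.\tag{5.10}$$
Thus $1\le\sigma\le(\bar q/q)^{1-\beta}\le\bar q/q$. Moreover
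$$K(\bar q-q)=\frac{\beta K(1-q)}{B+\beta}\le\frac{c\,(1-q)}{B-c}=q-\lambda .$$
Combining these bounds,
$$\sigma\phi=\phi+(\sigma-1)\phi\le u+K\,\frac{\bar q-q}{q}\le u+1-\frac\lambda q\le u+\log\frac q\lambda=\log\frac g\lambda.\qquad\square$$

For the values of $A$ and $B$ attached to $(i,m)$ we have $\lambda=\eta_s^{Y_i}/(n_s+\kappa)$, with $s=s_m(X_i)$. Apply the lemma with $g=g_i$ and average over $m$ under $w$. The left side vanishes by (5.9), so $\log(1/g_i)$ is at most the average of $\log(1/\lambda)$. Summing over $i$ and grouping the observations by context and label, we get
$$\beta\sum_{i=1}^N\log\frac1{g_i}\le\sum_m w(m)\sum_{s\in\mathcal S_m}\sum_y\eta_s^y\log\frac{n_s+\kappa}{\eta_s^y}.\tag{5.11}$$

### 5.3. Upper bound for the risk

**Lemma 2.** *For every $v\in[0,\infty)^{\mathcal Y}$ with $n=|v|>0$ and every $p\in\Sigma$,*
$$\sum_y v^y\log\frac{n+\kappa}{v^y}\ \le\ \Phi(v)\ \le\ \sum_y v^y\log\frac1{p^y}+\kappa+\frac{\kappa^2}n+\sum_y\frac1{4v^y+2}.$$

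*Proof.* For $x\ge0$ define $r(x)$ by
$$\Gamma(x+\tfrac12)=\sqrt{2\pi}\,(x/e)^x\,e^{-r(x)}.$$
Stirling's formula says that $r(x)\to0$ as $x\to\infty$. From $\Gamma(z+1)=z\Gamma(z)$ we get
$$\delta(x):=r(x)-r(x+1)=\log(x+\tfrac12)-\int_x^{x+1}\log t\,dt=-\int_0^{1/2}\log\Big(1-\frac{4t^2}{(2x+1)^2}\Big)dt.$$
So $\delta$ is positive and decreasing, and the same is true of $r(x)=\sum_{j\ge0}\delta(x+j)$. The function $t\mapsto-\log(1-t)$ is convex and vanishes at $0$, and $\delta(0)=1-\log2<\frac13$. Therefore
$$\delta(x)\le\frac{\delta(0)}{(2x+1)^2}\le\frac1{(2x+1)(2x+3)}=\frac1{4x+2}-\frac1{4x+6},$$
and summing gives $r(x)\le1/(4x+2)$.

Now substitute the definition of $r$ in (2.1), using $n+\frac\alpha2=n+\kappa+\frac12$. The powers of $2\pi e$ cancel, and
$$\Phi(v)=\sum_y v^y\log\frac{n+\kappa}{v^y}+\kappa\log\Big(1+\frac\kappa n\Big)+\Big[\sum_y r(v^y)-r(n+\kappa)\Big].$$
The bracket is nonnegative because $r$ is positive and decreasing. This gives the lower bound.

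For the upper bound, the bracket is at most $\sum_y1/(4v^y+2)$. The first two terms add up to
$$\sum_y v^y\log\frac n{v^y}+(n+\kappa)\log\Big(1+\frac\kappa n\Big)\le\sum_y v^y\log\frac1{p^y}+\kappa+\frac{\kappa^2}n,$$
by the nonnegativity of relative entropy and $\log(1+t)\le t$. $\square$

By (5.11), the lower bound of Lemma 2 and Jensen's inequality,
$$\beta\sum_{i=1}^N\log\frac1{g_i}\le\sum_m w(m)H(m)\le\log\sum_m w(m)e^{H(m)}\le\log\frac1W\le H(m_0)+\log\frac1{\pi(m_0)}.$$
Apply the upper bound of Lemma 2 to each context $s$ of $m_0$, with $p=\theta_s$. This yields
$$\beta\sum_{i=1}^N\log\frac{p_{m_0,\theta}(Y_i|X_i)}{g_i}\le\kappa D_{m_0}+\log\frac1{\pi(m_0)}+\sum_{s\in\mathcal S_{m_0}}\Big(\frac{\kappa^2}{n_s}+\sum_y\frac1{4\eta_s^y+2}\Big).\tag{5.12}$$
Since $\kappa\le\alpha/2$, the last sum has expectation at most $C_N(m_0)$. With (5.7), this proves (3.5).

### 5.4. The original range of temperatures

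Assume (3.6). The inequality $\sqrt{1+t}-1\le t/2$ gives $\beta\le(\log\bar\chi)/\bar\chi$. Since $\log(N+\alpha)\le\bar\chi/8$, it follows that $(N+\alpha)^\beta\le\bar\chi^{1/8}$. The function $x^{-7/8}\log x$ decreases on $[24,\infty)$, so
$$\beta\big(1+(N+\alpha)^\beta\big)\le\frac{2\log\bar\chi}{\bar\chi^{7/8}}\le\frac{2\log24}{24^{7/8}}<\frac{2\times3.2}{16}<\frac12 .$$
This is (3.4), and Theorem 1 is proved. $\square$

## 6. Proof of Proposition 1

Let $M=\lfloor(\beta N)^\beta/e\rfloor$. Since $1/e\le\beta^\beta\le1$,
$$e^{-2}(\log N)^{1+\varepsilon}-1\le M\le N/2 .\tag{6.13}$$
Take $\mathcal X=\{1,\dots,N\}$. Give the label $1$ to the points $x\le N/2$ and the label $0$ to the others. Under $P_N$, these $N$ labelled points are listed in uniformly random order. For $1\le j\le M$, let the model $m_j$ have the two contexts $\{1,\dots,N/2\}\setminus\{j\}$ and its complement, and let $\pi(m_j)=1/M$. All these models have the same counts, so $w$ is uniform.

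Relations (5.7), (5.9) and (5.10) hold for every $0<\beta\le1$, and (5.10) gives $\tau\ge q^{-\beta}$ and $\tau q\le1$. If $X_i=j\le M$, then $q_i(m_j)=1/(\beta N+2)$, and hence
$$g_i=\frac{\sum_m\tau_i(m)q_i(m)}{\sum_m\tau_i(m)}\le\frac M{\tau_i(m_j)}\le\frac M{(\beta N)^\beta}\le\frac1e .$$
Thus $\sum_i\log(1/g_i)\ge M$.

Compare with the model $m_1$, taking for $\theta$ the label frequencies in its two contexts, which are not random. Its total loss is
$$\log\Big(\frac N2+1\Big)+\frac N2\log\Big(1+\frac2N\Big)\le1+\log N .$$
We have $\kappa D_{m_1}=1$ and $\log M\le\beta\log N$. For large $N$ we also have $C_N(m_1)\le3$ and $1/\beta\le\log N$, uniformly in $\beta$. By (5.7), inequality (3.5) would therefore imply $M\le1+6\log N$. This contradicts (6.13) when $N$ is large. $\square$

## 7. Conclusion

The risk bound of the double mixture estimator follows by taking expectations in the leave-one-out inequality (5.12), which holds sample by sample. The restriction on the temperature is used only in Lemma 1. Over all exchangeable laws, the threshold for the validity of (3.5) lies at $\log\log N/\log N$. The example of Section 6 relies on sampling without replacement, so it does not decide whether a larger $\beta$ is admissible for independent observations.
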